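\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\tO}{\tilde O}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cC}{{\cal C}}
\newcommand{\tp}{^{\mathrm t}}
\numberwithin{equation}{section}

\title{Sharp Envelope Power of Sequential Test under Variance Constraint in Curved Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how much power a sequential test can gain when its sample size is concentrated around a planned value $N$. We test a simple hypothesis in a curved exponential family, and average the power over the directions of local alternatives. If under the hypothesis the sample size has mean at most $N$ and standard deviation at most $\sigma$, the largest gain over the fixed-sample envelope is asymptotic to a constant times $(\sigma/N)^{4/5}$, for $N^{-1/4+\epsilon}\le\sigma=o(N)$. The constant is given by an optimal stopping problem for Brownian motion and involves no curvature. For variance of order $N$, as in the conformal theory of Kumon, Takemura and Takeuchi (2014), the gain has order $N^{-2/5}$ and dominates both the second- and the third-order terms of that theory. This order is attained even by a two-stage rule whose expected sample size is exactly $N$ at every parameter value.
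\end{abstract}

\section{INTRODUCTION}

When only the mean of the sample size is restricted, sequential tests are better than nonsequential tests already at the first order (Wald and Wolfowitz, 1948; Berk, 1975). For a Brownian drift with symmetric errors, Doerks, Ekstr\"om and Wang (2026) proved that the saving lies between 36 and 75 per cent. The higher-order theory of sequential inference deals with another regime, in which the sample size is concentrated around its mean. It was developed for estimation by Akahira and Takeuchi (1989), Okamoto, Amari and Takeuchi (1991), and Kumon, Takemura and Takeuchi (2011). In the last two works a stopping rule acts on the statistical manifold as a conformal transformation, whose gauge function is the expected sample size.

Kumon, Takemura and Takeuchi (2014), hereafter KTT, carried this theory over to tests. Their stopping times satisfy
\begin{align}
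\label{eq:ktt}
\begin{split}
&\tau=K\nu(\hat w_\tau)+c(\hat u_\tau)+\varepsilon,\qquad
\varepsilon=O_p(1),\qquad E_u\varepsilon=o(1),\\
&E_u\tau=K\nu(u),\qquad \mathrm{Var}_u\tau=O(K),
\end{split}
\end{align}
where $\hat w_\tau$ denotes coordinates of the sample mean, $\hat u_\tau$ is an estimator, and $c$ is a bias correction. They expand the power in $K^{-1/2}$, following the nonsequential theory of Kumon and Amari (1983). They conclude that a suitable rule removes the loss of order $K^{-1}$ due to the mean exponential curvature, while the loss due to anisotropy remains.

We ask how far the power can be raised in this regime if the stopping rule is optimized together with the terminal decision. Let $N$ be the planned sample size. We test a simple hypothesis at a fixed level, against alternatives at distance $s/\sqrt N$ for fixed $s>0$, and average the power over their directions. Among all tests with $E_0\tau\le N$ and $\mathrm{Var}_0\tau\le vN$, we prove that the largest power is
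\begin{align}
\label{eq:intro}
P_1^*(s)+\{\Lambda_2+o(1)\}\,s\frac{dP_1^*(s)}{ds}\Big(\frac{v}{f_0N}\Big)^{2/5}.
\end{align}
Here $P_1^*$ is the usual first-order envelope, $f_0$ is the $\chi$-density at the critical value, and $\Lambda_2$ is a universal constant with $0.369<\Lambda_2<0.502$. The bound holds for arbitrary stopping rules. Group sequential score tests which do not depend on $s$ come arbitrarily close to its constant.

Formula (\ref{eq:intro}) is a case of a theorem for every moment of order $p\ge1$, with a first-passage rule allowed in place of the fixed size $N$. We draw two consequences for the conformal theory. First, if the logarithm of the gauge function has gradient $\beta$ at the hypothesis, then $v$ in (\ref{eq:intro}) is replaced by $v-|\beta|^2$. Second, the order $N^{-2/5}$ is attained by a rule which satisfies (\ref{eq:ktt}) with $\nu\equiv1$ exactly. Hence (\ref{eq:ktt}) alone does not imply an expansion in powers of $K^{-1/2}$. This does not affect the comparison of terminal decisions under a given first-passage rule.

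The closest earlier work known to us is Lalitha and Javidi (2016). For two fixed distributions on a finite set, they take a second sample only when the first is inconclusive, and attain the sequential error exponents with a sample size whose variance tends to zero. A variance constraint thus costs nothing in the exponents, whose second-order terms are studied by Li and Tan (2020). We use the same idea of continuing in doubtful cases. Against local alternatives the variance does limit the power, and we find the trade-off. Mattner (2007) linearized a statistic over a few optional observations near its critical value in order to compute the inflation of the level, and Section 4 uses a linearization of this kind. Brown, Cohen and Strawderman (1979) studied the admissibility of fixed-sample tests among sequential tests, and Adusumilli (2023) obtained first-order optimal tests after a given stopping rule. We know of no earlier determination of the rate or the constant in (\ref{eq:intro}).

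The article is arranged as follows, with the name proposition reserved for known facts. Section 2 fixes the model and the reference stopping rules. Section 3 introduces the optimal stopping problem which yields the constants. Section 4 evaluates tests whose stopping rule is modified near the critical boundary. Section 5 proves the main theorem, and Section 6 relates it to the gauge function. Section 7 applies the results to the optimal rule of KTT and to the normal model. Section 8 discusses what is left open. Two approximations for first-passage rules are proved in the Appendices.

\section{PRELIMINARIES}

Let $X(1),X(2),\dots$ be independent observations in $\mathbb R^d$ with density
\[
\exp\{\theta(u)\cdot x-\psi(\theta(u))\},\qquad u\in U\subset\mathbb R^m,\quad 1\le m\le d .
\]
The ambient exponential family is regular and minimal, $U$ is open, and $u\mapsto\theta(u)$ is a smooth embedding. No continuity or nonlattice condition is needed. We test $H_0:u=u_0$ at a fixed level $\alpha\in(0,1)$. After affine changes of coordinates and a change of the dominating measure, we may assume
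\[
u_0=0,\quad \theta(0)=0,\quad\psi(0)=0,\quad E_0X=0,\quad \mathrm{Cov}_0X=I_d,\quad B\tp B=I_m,
\]
where $B$ is the Jacobian matrix of $\theta(u)$ at $0$. For an integer $N\to\infty$ put
\[
Y_n=\sum_{t=1}^nX(t),\qquad S_n=B\tp Y_n,\qquad R_n=|S_n|/\sqrt N .
\]
Thus $S_n$ is the score at the hypothesis.

The $\sigma$-field $\cF_n$ is generated by the first $n$ observations and an independent randomization. Stopping rules are assumed finite almost surely under every $P_u$. A test $(\tau,\phi)$ consists of a stopping rule and an $\cF_\tau$-measurable rejection probability with $E_0\phi\le\alpha$. Rules and tests may depend on $N$.

We write $Z_N=\tO(a_N)$ if $P_0\{|Z_N|>a_N(\log N)^C\}=O(N^{-2})$ for some $C$. Constants may depend on the model, on $\alpha$, and on the fixed numbers $s$ and $p$ below. Bernstein's inequality gives
\begin{align}
\label{eq:bern}
P_0\Big\{\max_{n\le3N}|Y_n|>\sqrt N\log N\Big\}=O(N^{-2}).
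\end{align}

\subsection{Average power}

Fix $s>0$, and let $\langle\ \rangle_e$ denote the uniform average over unit vectors $e\in\mathbb R^m$. As in KTT, a test is judged by
\[
P(s;\tau,\phi)=\langle E_{se/\sqrt N}\,\phi\rangle_e=E_0[\phi L_\tau],\qquad
L_n=\big\langle\exp\{\theta_e\cdot Y_n-n\psi(\theta_e)\}\big\rangle_e ,
\]
where $\theta_e=\theta(se/\sqrt N)$. The envelope power of the rule $\tau$ is $P^*(s;\tau)=\sup_\phi P(s;\tau,\phi)$. We use the Neyman--Pearson lemma in the following form.

\begin{proposition}
\label{pr:np}
For every test and every $k>0$,
\begin{align}
\label{eq:np}
P(s;\tau,\phi)=1+kE_0\phi-E_0[k\wedge L_\tau]-E_0\big[|L_\tau-k|\,|\phi-1\{L_\tau>k\}|\big].
\end{align}
Hence $P^*(s;\tau)\le1+k\alpha-E_0[k\wedge L_\tau]$. Equality holds if $k$ is a critical constant of $\tau$, that is, if $P_0(L_\tau>k)\le\alpha\le P_0(L_\tau\ge k)$. Such a constant is at most $1/\alpha$.
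\end{proposition}

Let $F_m$ and $f_m$ be the distribution function and the density of the $\chi$-distribution with $m$ degrees of freedom. Define $c_0$ by $F_m(c_0)=1-\alpha$, and put
\[
f_0=f_m(c_0),\qquad \ell(r)=\big\langle\exp(sre^1-s^2/2)\big\rangle_e,\qquad
P_1^*(s)=\int_{c_0}^\infty\ell(r)f_m(r)\,dr ,
\]
where $e^1$ is the first coordinate of $e$. We have $\ell'(r)>0$ for $r>0$. The function $z\mapsto\ell(|z|)$ on $\mathbb R^m$ satisfies $s\partial_s\ell=z\cdot\nabla\ell-\nabla^2\ell$. Integrating over $|z|>c_0$ against the normal density, we get from the divergence theorem
\begin{align}
\label{eq:D}
D(s):=s\frac{dP_1^*(s)}{ds}=f_0\,\ell'(c_0)>0 .
\end{align}
Since $\theta(u)=Bu+O(|u|^2)$ and $\psi(\theta(u))=|u|^2/2+O(|u|^3)$, every sample satisfies
\begin{align}
\label{eq:lan}
|\log L_n-\log\ell(R_n)|\le C\Big(\frac{|n-N|}N+\frac{|Y_n|}N+\frac n{N^{3/2}}\Big).
\end{align}

\subsection{Reference stopping rules}

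A sequence $\delta=\delta_N\to0$ is called a \textit{scale} if $\delta\ge N^{-c}$ for some $c<1/2$ and all large $N$.

\begin{definition}
A stopping rule $\rho$ is regular at the scale $\delta$ if, for some $\epsilon_N=o(\delta)$,
\begin{align}
\label{eq:reg}
P_0(|\rho-N|>\epsilon_NN)=O(N^{-2}),\qquad \sup_r|P_0(R_\rho\le r)-F_m(r)|\le\epsilon_N .
\end{align}
\end{definition}

For a regular rule, (\ref{eq:bern}) and (\ref{eq:lan}) give $\log L_\rho=\log\ell(R_\rho)+o(\delta)$ uniformly outside an event of probability $O(N^{-2})$. As $f_0$ and $\ell'(c_0)$ are positive, its critical constants satisfy
\begin{align}
\label{eq:k}
k=\ell(c_0)+o(\delta).
\end{align}

\begin{definition}
Let $N'/N\to1$. A stopping rule $\rho$ is smooth with nominal size $N'$ if $P_0(\rho>2N)=O(N^{-2})$ and
$\rho=N'+a_N\cdot Y_\rho+\tO(1)$ for a bounded sequence of nonrandom vectors $a_N$.
\end{definition}

Fixed sample sizes are smooth. So is the optimal rule of KTT in the form given in Section 7.1. The following result is proved in Appendix 1.

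\begin{theorem}
\label{th:smooth}
A smooth rule $\rho$ with $N'=N+o(N\delta)$ is regular at the scale $\delta$. If $N'=N+O(\sqrt N)$, then $P^*(s;\rho)=P_1^*(s)+\tO(N^{-1/2})$.
\end{theorem}

\section{OPTIMAL STOPPING NEAR CRITICAL BOUNDARY}

Let $W$ be a standard real Brownian motion, and let $p\ge1$. Taking the supremum over bounded stopping times $T$, define
\begin{align}
\label{eq:Lambda}
\begin{split}
&v_p(x)=\sup_TE[(x+W_T)_+-x_+-T^p],\qquad I_p=\int_{-\infty}^\infty v_p(x)\,dx,\\
&\Lambda_p=\min_{a>0}\,(I_pa^2+a^{1-2p}).
\end{split}
\end{align}
The starting point $x$ will be the scaled distance of the test statistic from its critical value. By rescaling $a$, we have for $z>0$
\begin{align}
\label{eq:scaling}
\min_{a>0}\,(I_pa^2+za^{1-2p})=\Lambda_pz^{2/(2p+1)} .
\end{align}
For $p=1$ the stopping problem is a classical one of Wald type (cf.\ Graversen and Peskir, 1997). We use its solution to bound the others.

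\begin{theorem}
\label{th:const}
For $p\ge1$ we have $0<I_p<\infty$ and $0<\Lambda_p<\infty$. Moreover
\[
\Lambda_1=(9/128)^{1/3},\qquad 0.369<\Lambda_2<0.502 .
\]
\end{theorem}

\begin{proof}
Choose $\lambda>0$ and $t\ge0$ such that $T^p\ge\lambda(T-t)_+$ for all $T\ge0$. The function $V(x)=x_++\lambda\{1/(4\lambda)-|x|\}_+^2$ is of class $C^1$, and $V''\le2\lambda$ almost everywhere. By optional sampling and It\^o's formula,
\[
E(x+W_T)_+\le EV(x+W_{T\vee t})\le EV(x+W_t)+ET^p .
\]
Integration in $x$ gives $I_p\le t/2+1/(96\lambda^2)$. The choice $\lambda=t=1$ shows that $I_p<\infty$. The choice $\lambda=1$, $t=0$ gives $I_1\le1/96$. The choice $\lambda=4t$, $t=384^{-1/3}$ gives $I_2<0.1032$.

In the other direction, use the exit time of $x+W$ from $(-b,b)$ as a limit of bounded times. For $|x|<b$ it has
\[
E(x+W_T)_+=\frac{b+x}2,\qquad ET=b^2-x^2,\qquad ET^2=\frac{5b^4-6b^2x^2+x^4}3 .
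\]
By Brownian scaling $I_p\ge b^2/2-C_pb^{2p+1}$ for all $b$, where $C_p<\infty$, $C_1=4/3$ and $C_2=32/15$. Hence $I_p>0$, and $b=1/4$ gives $I_1=1/96$, from which $\Lambda_1$ follows. Putting $a=1/b$ in (\ref{eq:scaling}) gives $\Lambda_2\ge\frac12(15/32)^{2/5}>0.369$. Finally $\Lambda_2=\frac53(3/2)^{2/5}I_2^{3/5}<0.502$.
\end{proof}

We next pass to finitely many inspection times $0,\eta,\dots,J\eta$, and write $A=J\eta$.

\begin{definition}
A local rule is a function $j^*=j^*(x_0,\dots,x_J)$ with values in $\{0,\dots,J\}$, which may also depend on an independent coin, with the following properties. The event $\{j^*\le j\}$ depends only on $x_0,\dots,x_j$ and the coin. The function is continuous almost everywhere, and is unchanged when all signs are reversed. For some $b>0$ it equals a constant $j_0$ whenever $|x_0|>b$. With $x_j=x+W_{j\eta}$, its gain and its costs are
\[
\cG=\int E[(x_{j^*})_+-(x_{j_0})_+]\,dx,\qquad
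\cC_q=\int E|j^*\eta-j_0\eta|^q\,dx\quad(q>0).
\]
\end{definition}

Define by backward induction
\begin{align}
\label{eq:dp}
V_J(x)=x_+-A^p,\qquad V_j(x)=\max\{x_+-(j\eta)^p,\ EV_{j+1}(x+W_\eta)\}.
\end{align}
Each $V_j$ is $1$-Lipschitz. The function $V_0(x)-x_+$ is the supremum in (\ref{eq:Lambda}) over stopping times with values in the grid, so it lies between $0$ and $v_p(x)$.

\begin{theorem}
\label{th:grid}
For every $\lambda<\Lambda_p$ there is a local rule $j^*=\min\{j:|x_j|\ge b_j\}$, with $b_J=0$ and $j_0=0$, such that $\cC_p>0$ and $\cG\ge\lambda\,\cC_p^{2/(2p+1)}$.
\end{theorem}

\begin{proof}
By induction $V_j(x)-x/2$ is even. Hence $V_j(x)-x_++(j\eta)^p$ is even, continuous and nonnegative. It is nonincreasing for $x>0$ by the Lipschitz property. It vanishes for large $|x|$, because continuing costs at least $\eta^p$ and gains at most $E(x+W_A)_+-x_+$. The continuation set in (\ref{eq:dp}) is therefore an interval $(-b_j,b_j)$, possibly empty. The resulting rule has
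\[
\cG-\cC_p=I':=\int\{V_0(x)-x_+\}\,dx .
\]
Take $\eta=2^{-i}$ and $A=i$. Rounding a bounded stopping time up to the grid shows that $V_0(x)-x_+\uparrow v_p(x)$ as $i\to\infty$, so that $I'\uparrow I_p$. Once $I'>0$, we have $\cC_p>0$ and
\[
\cG=I'+\cC_p\ge\min_{a>0}(I'a^2+\cC_pa^{1-2p})\ge\frac{I'}{I_p}\Lambda_p\,\cC_p^{2/(2p+1)} .\qedhere
\]
\end{proof}

\section{LOCAL MODIFICATION OF STOPPING RULE}

\subsection{Increments of the likelihood ratio}

\begin{theorem}
\label{th:incr}
Let $\rho$ be any stopping rule, and put $M_t=L_{\rho+t}/L_\rho$. With $C$ independent of $\rho$, we have for large $N$
\begin{align*}
E_0[(M_t-1)^4\mid\cF_\rho]&\le C(t/N)^2&&(1\le t\le3N),\\
E_0[(1-M_t)_+\mid\cF_\rho]&\le C(t/N)^{1/2}&&(t\ge1).
\end{align*}
\end{theorem}

\begin{proof}
The variable $M_t$ is an average over $e$, with $\cF_\rho$-measurable weights, of likelihood ratios of $t$ new observations. By Jensen's inequality it suffices to treat one such ratio. Its $q$-th moment is $\exp\kappa_q$, where $\kappa_q=t\{\psi(q\theta_e)-q\psi(\theta_e)\}$. For $0\le q\le4$ we have $\kappa_q=O(t/N)$, and $\kappa_q$ differs from a cubic polynomial in $q$ by $O(t/N^2)$. The fourth central moment is thus
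\[
\sum_{q=0}^4(-1)^q\binom4q\exp\kappa_q=\sum_{q=0}^4(-1)^q\binom4q(1+\kappa_q)+O(t^2/N^2)=O(t^2/N^2).
\]
The second inequality follows for $t\le3N$, and is trivial for $t>3N$.
\end{proof}

\subsection{Brownian limit}

Let $\rho$ be regular at the scale $\delta$, and let $k$ satisfy (\ref{eq:k}). For fixed $\eta,J,b$ put
\begin{align*}
&h=\lfloor\eta N\delta^2\rfloor,\qquad n_j=\rho+jh,\qquad \xi_j=(R_{n_j}-c_0)/\delta\qquad(0\le j\le J),\\
&\Omega_b=\{|\rho-N|\le\epsilon_NN,\ |Y_\rho|\le\sqrt N\log N,\ |\xi_0|\le b\}\in\cF_\rho .
\end{align*}
Let $\Omega_\infty$ be the same event without the last condition. Then $h\to\infty$, and
\begin{align}
\label{eq:window}
P_0(\Omega_\infty^c)=O(N^{-2}),\qquad P_0(\Omega_b)=\{2bf_0+o(1)\}\delta .
\end{align}
On $\Omega_b$ we linearize $\xi_j$ by
\[
\zeta_j=\xi_0+\frac{S_\rho\cdot(S_{n_j}-S_\rho)}{|S_\rho|\,\delta\sqrt N}.
\]

\begin{theorem}
\label{th:limit}
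The following hold under $P_0$, the first two uniformly on $\Omega_b$.

\noindent(i) Given $\cF_\rho$, the sequence $\zeta_j$ is a random walk whose step distribution tends to that of $W_\eta$ in the Wasserstein distance of order one.

\noindent(ii) For $j\le J$,
\[
E_0\Big[|\xi_j-\zeta_j|+\Big|\frac{L_{n_j}-k}{\ell'(c_0)\delta}-\zeta_j\Big|\ \Big|\ \cF_\rho\Big]\to0 .
\]
(iii) If a Borel function $g$ on $\mathbb R^{J+1}$ is continuous almost everywhere and grows at most linearly, then
\[
\delta^{-1}E_0[g(\xi_0,\dots,\xi_J);\Omega_b]\to f_0\int_{-b}^bEg(x,x+W_\eta,\dots,x+W_{J\eta})\,dx .
\]
\end{theorem}

\begin{proof}
A step is $(\delta\sqrt N)^{-1}$ times a sum of $h$ independent variables with mean zero, variance one and uniformly bounded third absolute moments. Lyapunov's theorem and the boundedness of the second moments give (i).

For vectors $z\ne0$ and $y$ we have $0\le|z+y|-|z|-z\cdot y/|z|\le|y|^2/(2|z|)$. Apply this to $z=S_\rho/\sqrt N$ and $y=(S_{n_j}-S_\rho)/\sqrt N$. It gives $E_0[|\xi_j-\zeta_j|\mid\cF_\rho]=O(\delta)$.

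At $n=n_j$ the right-hand side of (\ref{eq:lan}) is $o(\delta)$ in conditional probability, and $\xi_j$ is conditionally tight. By (\ref{eq:k}) the second term in (ii) tends to zero in conditional probability. Its conditional second moment is bounded, by Theorem \ref{th:incr} and
\[
L_{n_j}-k=(L_\rho-k)+L_\rho(M_{jh}-1),\qquad L_\rho-k=O(\delta)\ \text{ on }\Omega_b .
\]
This proves (ii).

By (\ref{eq:reg}), the measure $\delta^{-1}P_0(\Omega_b,\ \xi_0\in dx)$ tends weakly to $f_0\,dx$ on $[-b,b]$. With (i) and (ii) this gives weak convergence of the corresponding measures for $(\xi_0,\dots,\xi_J)$. The limit is absolutely continuous. The second moments are bounded because $|\xi_j-\xi_0|\le|S_{n_j}-S_\rho|/(\delta\sqrt N)$. Hence (iii) holds.
\end{proof}

\subsection{Power of the modified test}

Given a local rule, put $\rho'=n_{j_0}$ and
\begin{align}
\label{eq:tau}
\tau=n_{j^*(\xi_0,\dots,\xi_J)}\ \text{ on }\Omega_b,\qquad \tau=\rho'\ \text{ elsewhere}.
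\end{align}
Let $\phi$ reject for large values of $R_\tau$, with randomization at ties so that $E_0\phi=\alpha$. This score test does not depend on $s$, and $|\tau-\rho'|\le AN\delta^2$.

\begin{theorem}
\label{th:mod}
If $\rho$ and $\rho'$ are regular at the scale $\delta$, then for every $s>0$ and $q>0$,
\begin{align}
\label{eq:modpower}
P(s;\tau,\phi)&=P^*(s;\rho')+\{\cG+o(1)\}D(s)\delta^2,\\
\label{eq:modcost}
E_0|\tau-\rho'|^q&=\{\cC_q+o(1)\}f_0N^q\delta^{2q+1},\\
\label{eq:moduniform}
\sup_{u\in U}P_u(\tau\ne\rho')&\le\{2bf_0\exp(c_0^2/2)+o(1)\}\delta .
\end{align}
\end{theorem}

\begin{proof}
Relation (\ref{eq:modcost}) is a case of Theorem \ref{th:limit}(iii). For (\ref{eq:modpower}), let $k$ be a critical constant of $\rho'$. Since $L_n$ is a martingale, Theorem \ref{th:limit} and (\ref{eq:D}) give
\[
E_0[k\wedge L_{\rho'}-k\wedge L_\tau]=E_0[(L_\tau-k)_+-(L_{\rho'}-k)_+;\Omega_b]=\{\cG+o(1)\}D(s)\delta^2 .
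\]
It remains to show that the last term of (\ref{eq:np}) is $o(\delta^2)$.

Put $\phi_0=1\{R_\tau>c_0\}$. By the symmetry of the local rule, both $P(x_{j^*}>0)$ and $P(x_{j_0}>0)$ have integral $b$ over $x\in[-b,b]$. Theorem \ref{th:limit}(iii) then gives
\[
E_0\phi_0=P_0(R_{\rho'}>c_0)+o(\delta)=\alpha+o(\delta).
\]
As $\phi-\phi_0$ has constant sign, $E_0|\phi-\phi_0|=o(\delta)$. Further, by (\ref{eq:window}) and the regularity of $\rho'$, for large $N$ we have
\[
P_0(R_\tau>c_0+3b\delta)<\alpha<P_0(R_\tau>c_0-3b\delta).
\]
Hence $\phi=\phi_0$ unless $|R_\tau-c_0|\le3b\delta$.

Let $\Xi$ be the event that $|\tau-N|>(\epsilon_N+A\delta^2)N$ or $|Y_\tau|>\sqrt N\log N$. It belongs to $\cF_\tau\cap\cF_{3N}$ and has probability $O(N^{-2})$. Since $E_0L_{3N}^2$ is bounded by Theorem \ref{th:incr},
\[
E_0[L_\tau+k;\Xi]=E_0[L_{3N}+k;\Xi]=O(N^{-1})=o(\delta^2).
\]
Outside $\Xi$ we have $\log L_\tau=\log\ell(R_\tau)+o(\delta)$ uniformly. There $\phi\ne\phi_0$ implies $|L_\tau-k|=O(\delta)$, so the part $|\phi-\phi_0|$ contributes $o(\delta^2)$. Also $\phi_0\ne1\{L_\tau>k\}$ implies that $R_\tau-c_0$ and $L_\tau-k$ are $o(\delta)$. This has probability at most $P_0(\Omega_b)+P_0(|R_{\rho'}-c_0|\le\delta)=O(\delta)$, and again contributes $o(\delta^2)$. Thus (\ref{eq:modpower}) holds.

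For (\ref{eq:moduniform}) we bound the log likelihood ratio $\theta\cdot Y_\rho-\rho\psi(\theta)$ on $\Omega_b$. It is concave in $\theta$ and vanishes at $0$. For large $N$ it is negative on the sphere $|\theta|=8N^{-1/2}\log N$, and hence outside it. If $\theta(u)$ lies inside the sphere, then $|u|=O(N^{-1/2}\log N)$ because $\theta$ is an embedding. In that case the log likelihood ratio is
\[
u\cdot S_\rho-\rho|u|^2/2+o(1)\le|S_\rho|^2/(2\rho)+o(1)=c_0^2/2+o(1).
\]
Now (\ref{eq:moduniform}) follows from (\ref{eq:window}).
\end{proof}

\section{ENVELOPE POWER UNDER MOMENT CONSTRAINT}

We now state the main result. Its first part is a lower bound on the type II error of all sequential tests which obey the moment constraint. Its second part shows that the constant cannot be improved.

\begin{theorem}
\label{th:main}
Let $p\ge1$. Suppose that $\sigma=o(N)$ and $\sigma\ge N^{-c}$ for some $c<1/(2p)$, so that
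\[
\Delta=\Big(\frac{\sigma^p}{f_0N^p}\Big)^{1/(2p+1)}
\]
is a scale. Let $\rho$ be regular at this scale.

\noindent(i) For each $s>0$, uniformly over all stopping rules with $E_0(\tau-\rho)_+^p\le\sigma^p$,
\[
P^*(s;\tau)\le P^*(s;\rho)+\{\Lambda_p+o(1)\}D(s)\Delta^2 .
\]
(ii) For each $\lambda<\Lambda_p$ there is a test $(\tau,\phi)$, with $\tau\ge\rho$ and a bounded number of inspections after $\rho$, such that $E_0(\tau-\rho)^p=\{1+o(1)\}\sigma^p$ and, for every $s>0$,
\[
P(s;\tau,\phi)\ge P^*(s;\rho)+\{\lambda+o(1)\}D(s)\Delta^2 .
\]
It satisfies $\tau-\rho=O(N\Delta^2)$ surely, and $\sup_uP_u(\tau\ne\rho)=O(\Delta)$.
\end{theorem}

\begin{proof}
Part (ii) is Theorem \ref{th:mod} for the local rule of Theorem \ref{th:grid}, with $\delta=\cC_p^{-1/(2p+1)}\Delta$.

We prove (i). Let $a$ attain the minimum in (\ref{eq:Lambda}), and put $\delta=a\Delta$. Fix $\eta$, $A=J\eta$ and $b\ge1$, and use the notation of Section 4.2. Constants $C$ below do not depend on $\eta$, $A$ or $b$, and no error term depends on $\tau$. Let $k$ be a critical constant of $\rho$, and put
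\[
\Phi_n=k\wedge L_n,\qquad T=(\tau-\rho)_+,\qquad t=Jh\sim AN\delta^2 .
\]
Since $\Phi_n$ is a bounded supermartingale, Proposition \ref{pr:np} gives
\begin{align}
\label{eq:start}
P^*(s;\tau)-P^*(s;\rho)\le E_0[\Phi_\rho-\Phi_\tau]\le E_0[\Phi_\rho-\Phi_{\rho+T}].
\end{align}
We divide the last expectation into three parts.

\medskip\noindent\textit{Observations after the time $\rho+t$.}
We have $k\wedge L-k\wedge(LM)\le k(1-M)_+$ for $L,M\ge0$. For an integer $n\ge1$, optional sampling and Theorem \ref{th:incr} at the time $\rho+n$ therefore give
\[
E_0[\Phi_{\rho+T\wedge n}-\Phi_{\rho+T\wedge2n}]\le E_0[\Phi_{\rho+n}-\Phi_{\rho+2n};T>n]\le C(n/N)^{1/2}P_0(T>n).
\]
Sum over $n=t,2t,4t,\dots$, and use Markov's inequality. This yields
\begin{align}
\label{eq:part1}
E_0[\Phi_{\rho+T\wedge t}-\Phi_{\rho+T}]\le CN^{-1/2}t^{1/2-p}E_0T^p\le CA^{1/2-p}\delta^2 .
\end{align}

\medskip\noindent\textit{Samples far from the boundary.}
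Put $y=1-\min(L_\rho/k,k/L_\rho)$. On $\Omega_\infty\setminus\Omega_b$, relations (\ref{eq:lan}) and (\ref{eq:k}) give $y\ge C^{-1}\min(1,\delta|\xi_0|)$ for large $N$. The concave function $M\mapsto k\wedge(L_\rho M)$ is linear for $|M-1|\le y$. It falls below its tangent at $M=1$ by at most
\[
k|M-1|\,1\{|M-1|>y\}\le k(M-1)^4/y^3 .
\]
Since $E_0[M_t\mid\cF_\rho]=1$, Theorem \ref{th:incr} gives on this event
\[
E_0[\Phi_\rho-\Phi_{\rho+T\wedge t}\mid\cF_\rho]\le E_0[\Phi_\rho-\Phi_{\rho+t}\mid\cF_\rho]\le CA^2(\delta^4+\delta|\xi_0|^{-3}).
\]
By (\ref{eq:reg}), $\xi_0$ falls in any interval of length one with probability at most $C\delta$. Summing over such intervals, and using (\ref{eq:window}) for $\Omega_\infty^c$, we get
\begin{align}
\label{eq:part2}
E_0[\Phi_\rho-\Phi_{\rho+T\wedge t};\Omega_b^c]\le CA^2b^{-2}\delta^2+o(\delta^2).
\end{align}

\medskip\noindent\textit{Samples near the boundary.}
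Let $i=\lceil(T\wedge t)/h\rceil\le J$. This is a stopping time for $(\cF_{n_j})$. By optional sampling and Theorem \ref{th:limit}(ii),
\begin{align*}
E_0[\Phi_\rho-\Phi_{\rho+T\wedge t};\Omega_b]&\le E_0[(L_{n_i}-k)_+-(L_\rho-k)_+;\Omega_b]\\
&=\ell'(c_0)\delta\,E_0[(\zeta_i)_+-(\xi_0)_+;\Omega_b]+o(\delta^2).
\end{align*}
The functions (\ref{eq:dp}) are $1$-Lipschitz, and the step $\zeta_{j+1}-\zeta_j$ is independent of $\cF_{n_j}$ given $\cF_\rho$. By Theorem \ref{th:limit}(i) we thus have, uniformly on $\Omega_b$,
\[
E_0[V_{j+1}(\zeta_{j+1})\mid\cF_{n_j}]\le V_j(\zeta_j)+o(1).
\]
There are at most $J$ steps, so $E_0[(\zeta_i)_+-(i\eta)^p\mid\cF_\rho]\le V_0(\xi_0)+o(1)$. Theorem \ref{th:limit}(iii) now yields
\[
E_0[(\zeta_i)_+-(\xi_0)_+;\Omega_b]\le f_0I_p\delta+E_0[(i\eta)^p;\Omega_b]+o(\delta).
\]
Moreover $(i\eta)^p\le(\eta T/h)^p+pA^{p-1}\eta$, and
\[
E_0(\eta T/h)^p\le\{1+o(1)\}\frac{\sigma^p}{(N\delta^2)^p}=\{1+o(1)\}f_0a^{-2p}\Delta .
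\]
By (\ref{eq:D}) and (\ref{eq:window}) we conclude that
\begin{align}
\label{eq:part3}
E_0[\Phi_\rho-\Phi_{\rho+T\wedge t};\Omega_b]\le(I_pa^2+a^{1-2p})D(s)\Delta^2+CbA^{p-1}\eta\,\delta^2+o(\delta^2).
\end{align}

\medskip
Insert (\ref{eq:part1}), (\ref{eq:part2}) and (\ref{eq:part3}) into (\ref{eq:start}). We obtain
\[
\limsup_{N\to\infty}\,\sup_\tau\frac{P^*(s;\tau)-P^*(s;\rho)}{\Delta^2}\le\Lambda_pD(s)+C\big(A^{1/2-p}+A^2b^{-2}+bA^{p-1}\eta\big).
\]
Letting $\eta\to0$ with $A$ fixed, then $b\to\infty$, and then $A\to\infty$ proves (i).
\end{proof}

The extension in (ii) adds only $O(N\Delta^3)$ observations on the average. These can be recovered at negligible cost, which gives the envelope under constraints on the mean and the variance.

\begin{corollary}
\label{co:var}
Suppose that $\sigma=o(N)$ and $\sigma\ge N^{-c}$ for some $c<1/4$. For each $s>0$, the supremum of $P(s;\tau,\phi)$ over all tests with $E_0\tau\le N$ and $\mathrm{Var}_0\tau\le\sigma^2$ is
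\begin{align}
\label{eq:45}
P^*(s;N)+\{\Lambda_2+o(1)\}D(s)f_0^{-2/5}(\sigma/N)^{4/5}.
\end{align}
Every constant smaller than $\Lambda_2$ is reached by a test which does not depend on $s$ and which satisfies $E_u\tau\le N$ for all $u\in U$.
\end{corollary}

\begin{proof}
The constraints imply $E_0(\tau-N)_+^2\le\sigma^2$. So the upper bound is Theorem \ref{th:main}(i) with $p=2$ and $\rho=N$.

For the converse put $g=\lceil N\Delta^{5/2}\rceil$ and $\rho=N-g$, which is regular at the scale $\Delta$. Apply Theorem \ref{th:main}(ii) with $\sigma$ reduced by a factor arbitrarily close to one. For large $N$ we get $\mathrm{Var}_0\tau\le\sigma^2$ and $\sup_uE_u\tau\le N-g+O(N\Delta^3)\le N$.

It remains to compare $N-g$ with $N$. Since $\Delta$ is a scale, $g/N=O(\Delta^{2+\epsilon})$ for some $\epsilon>0$. By Theorem \ref{th:smooth}, the rule $N-g$ is regular at the scale $(g/N)^{p/(2p+1)}$ for every $p\ge1$. Theorem \ref{th:main}(i) with $g$ in place of $\sigma$ and a large $p$ gives
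\[
P^*(s;N)-P^*(s;N-g)=O\big((g/N)^{2p/(2p+1)}\big)=o(\Delta^2).\qedhere
\]
\end{proof}

Formula (\ref{eq:intro}) is the case $\sigma^2=vN$, combined with Theorem \ref{th:smooth}. Below the range of Theorem \ref{th:main} we have the following bound.

\begin{corollary}
\label{co:small}
For any two stopping rules, any $p\ge1$ and large $N$,
\[
P^*(s;\tau)-P^*(s;\rho)\le CN^{-1/2}E_0(\tau-\rho)_+^p .
\]
\end{corollary}

\begin{proof}
Neither (\ref{eq:start}) nor the first inequality of (\ref{eq:part1}) uses regularity. Take $t=1$ there, and add $E_0[\Phi_\rho-\Phi_{\rho+T\wedge1}]\le CN^{-1/2}P_0(T\ge1)$.
\end{proof}

Thus a perturbation with $E_0(\tau-\rho)^2=o(N^{-1/2})$ changes the envelope by $o(N^{-1})$. For smooth $\rho$ with nominal size $N$, a perturbation with mean square $N^{-1/2+\epsilon}$ can change it by much more than $N^{-1}$. The exponent $-1/2$ is therefore critical for the stability of third-order power.

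\section{ENVELOPE POWER AND GAUGE FUNCTION}

The metric, the skewness tensor and the $\alpha$-connections of a stopped family depend on the stopping rule only through the gauge function $E_u\tau$ (KTT, Section 3). For a rule with $E_0\tau^2<\infty$ put
\[
\beta_N=\frac{E_0[\tau S_\tau]}{E_0\tau},\qquad n^{(1)}=\tau-E_0\tau-\beta_N\cdot S_\tau .
\]
The vector $\beta_N$ is the gradient of $\log E_u\tau$ at $0$ whenever one may differentiate under the expectation. The variable $n^{(1)}$ is the normal component of the sample size, introduced in (3.33) of KTT. Wald's identities give
\begin{align}
\label{eq:pyth}
\mathrm{Var}_0\tau=|\beta_N|^2E_0\tau+E_0[(n^{(1)})^2].
\end{align}
The next result shows that, at the order $N^{-2/5}$, only the second term can be converted into power.

\begin{theorem}
\label{th:gauge}
Suppose that
\begin{align}
\label{eq:class}
E_0\tau=N+O(\sqrt N),\qquad \mathrm{Var}_0\tau/N\to v,\qquad \beta_N\to\beta .
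\end{align}
Then $v\ge|\beta|^2$, and for every $s>0$,
\[
\limsup_{N\to\infty}N^{2/5}\{P^*(s;\tau)-P_1^*(s)\}\le\Lambda_2D(s)\Big(\frac{v-|\beta|^2}{f_0}\Big)^{2/5}.
\]
Conversely, let $\beta\in\mathbb R^m$, $v>|\beta|^2$ and $\lambda<\Lambda_2$. Then there is a test satisfying (\ref{eq:class}) such that, for every $s>0$,
\[
\liminf_{N\to\infty}N^{2/5}\{P(s;\tau,\phi)-P_1^*(s)\}\ge\lambda D(s)\Big(\frac{v-|\beta|^2}{f_0}\Big)^{2/5}.
\]
\end{theorem}

\begin{proof}
The inequality $v\ge|\beta|^2$ follows from (\ref{eq:pyth}). Let $\|\cdot\|_q$ be the norm of $L^q(P_0)$. With $N'=E_0\tau$ define
\[
\rho=2N\wedge\inf\{n:n-\beta_N\cdot S_n\ge N'\},\qquad r=\rho-N'-\beta_N\cdot S_\rho .
\]
If the boundary is crossed by the time $2N$, then $0\le r\le1+|\beta_N|\max_{t\le2N}|X(t)|$. The other case has probability $O(N^{-2})$, and there
\[
|r|=\{\beta_N\cdot S_{2N}-(2N-N')\}_+\le(\beta_N\cdot S_{2N})^2/N .
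\]
Hence $\rho$ is smooth with nominal size $N'$, and $\|r\|_2=O(\log N)$.

We have $\tau-\rho=n^{(1)}+\beta_N\cdot(S_\tau-S_\rho)-r$. For $T=(\tau-\rho)_+$, Wald's identity gives $\|\beta_N\cdot(S_{\rho+T}-S_\rho)\|_2^2=|\beta_N|^2E_0T$. Therefore
\[
\|T\|_2\le\|n^{(1)}\|_2+|\beta_N|\,\|T\|_2^{1/2}+O(\log N).
\]
Since $\|T\|_2$ is finite, (\ref{eq:pyth}) gives $E_0T^2\le\{v-|\beta|^2+o(1)\}N$. Apply Theorems \ref{th:smooth} and \ref{th:main}(i) with $p=2$ and $\sigma^2=(v-|\beta|^2+\epsilon)N$, and let $\epsilon\to0$. This proves the upper bound.

For the converse define $\rho$ with $\beta$ and $N$ in place of $\beta_N$ and $N'$. Take the test of Theorem \ref{th:main}(ii) with $p=2$ and $\sigma^2=(v-|\beta|^2)N$. It has the asserted power, so we need only check (\ref{eq:class}). Its extension $T=\tau-\rho$ satisfies
\[
E_0T^2\sim\sigma^2,\qquad E_0T=O(N^{2/5}),\qquad P_0(T>0)\to0 .
\]
It follows that $\tau-N=\beta\cdot S_\tau+T+r'$ with $\|r'\|_2=O(N^{1/5})$. As $\tau\le3N$, the inequalities of H\"older and Doob give
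\[
|E_0[TS_\tau]|\le\|T\|_2\,P_0(T>0)^{1/4}\,\|S_\tau\|_4=o(N).
\]
Wald's identities now yield the three relations in (\ref{eq:class}).
\end{proof}

One might hope to exclude the term $N^{-2/5}$ by prescribing the entire gauge function exactly. The following example shows that even the constant gauge does not do so. It combines continuation in doubtful cases with a random choice of the sample size. That such a choice can help is an old observation (Cohen, 1958), which is related to the nonconcavity of the value of information (Radner and Stiglitz, 1984).

\begin{theorem}
\label{th:two}
Let $\sigma$ be as in Corollary \ref{co:var}. There are a constant $c_1>0$, depending only on $m$ and $\alpha$, and a randomized two-stage test such that, for large $N$,
\[
E_u\tau=N\ \text{ and }\ \mathrm{Var}_u\tau\le\sigma^2\quad\text{for all }u\in U,\qquad \sup_uP_u(\tau\ne N)\to0,
\]
and for every $s>0$,
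\[
P(s;\tau,\phi)=P^*(s;N)+\{c_1+o(1)\}D(s)(\sigma/N)^{4/5}.
\]
\end{theorem}

\begin{proof}
Take $\eta=1$, $J=2$, $j_0=1$ and $b=3$. If $2\le|x_0|\le3$, let $j^*$ be $0$ or $2$ according to a fair coin. Otherwise let $j^*=1$. The derivative of $t\mapsto E(x+W_t)_+$ is $(8\pi t)^{-1/2}\exp\{-x^2/(2t)\}$, which is strictly increasing for $t<x^2$. By strict convexity,
\[
\cG=\int_{2\le|x|\le3}\Big\{\frac{x_++E(x+W_2)_+}2-E(x+W_1)_+\Big\}dx>0 .
\]
Put $\delta=a(\sigma/N)^{2/5}$, $h=\lfloor N\delta^2\rfloor$ and $\rho=N-h$. Then $\rho'=N$, and both rules are regular at the scale $\delta$.

The rule (\ref{eq:tau}) inspects the data once, at the time $N-h$. It then either continues to $N$, or chooses between $N-h$ and $N+h$ by the coin. Hence $E_u\tau=N$ for every $u$. By (\ref{eq:moduniform}),
\[
\mathrm{Var}_u\tau=h^2P_u(\tau\ne N)\le\{6f_0\exp(c_0^2/2)+o(1)\}a^5\sigma^2 .
\]
Choose $a$ so that $7f_0\exp(c_0^2/2)a^5=1$. Then (\ref{eq:modpower}) gives the result with $c_1=a^2\cG$.
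\end{proof}

For $\sigma^2=O(N)$ this rule satisfies every condition in (\ref{eq:ktt}), with $K=N$, $\nu\equiv1$, $c\equiv0$ and $\varepsilon=\tau-N$. Its stopped family has exactly the metric and the connections of the fixed-sample family. Nevertheless, for $\sigma^2=N$ its envelope exceeds $P_1^*(s)$ by a term of exact order $N^{-2/5}$. For $\sigma=N^{-1/8}$ even the variance of $\tau$ tends to zero uniformly in $u$. The two envelopes then still differ by a term of exact order $N^{-9/10}$.

\section{EXAMPLES}

\subsection{The conformally optimal rule}

Let $l(x,u)=\theta(u)\cdot x-\psi(\theta(u))$, let $g^{ab}$ be the inverse Fisher metric, and let $\hat u_n$ be the maximum likelihood estimator. For smooth functions $\nu>0$ and $c$, rule (6.6) of KTT stops as soon as
\begin{align}
\label{eq:opt}
-\frac1m\,g^{ab}(\hat u_n)\sum_{t=1}^n\partial_a\partial_bl(X(t),\hat u_n)\ge K\nu(\hat u_n)+c(\hat u_n),
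\end{align}
with summation over $a$ and $b$. Put $N=\lfloor K\nu(0)\rfloor$. Let $\rho$ be this rule, started after an initial sample of size between $\sqrt N$ and $N/2$, and truncated at $2N$.

Appendix 2 shows that $\rho$ is smooth with nominal size $N$, and that it satisfies (\ref{eq:class}) with
\[
\beta=\nabla\log\nu(0),\qquad v=|\beta|^2+\gamma^2/m .
\]
Here $\gamma^2$ is the squared mean exponential curvature at the hypothesis, defined in (3.16) of KTT. By Theorem \ref{th:smooth}, the envelope of $\rho$ is $P_1^*(s)+\tO(N^{-1/2})$. By Theorem \ref{th:gauge}, the sharp bound for rules with the same $\beta$ and $v$ is
\[
P_1^*(s)+\Lambda_2D(s)\Big(\frac{\gamma^2}{mf_0N}\Big)^{2/5}+o(N^{-2/5}).
\]

This applies to coordinate patches of the von Mises--Fisher and hyperboloid models, both of which have $\gamma^2>0$. In these models KTT obtain a third-order uniformly efficient test from (\ref{eq:opt}). The variance which their rule spends on removing a loss of order $N^{-1}$ can instead buy a gain of order $N^{-2/5}$. Alternatively, one may keep $\rho$ almost unchanged. Theorem \ref{th:main}(ii) with $p=2$ and $\sigma=N^{-1/8}$ gives a test with $\sup_uE_u(\tau-\rho)^2\to0$. At each $s>0$ it beats every test based on $\rho$ by at least a multiple of $N^{-9/10}$.

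\subsection{Normal model}

The normal location family has no curvature, and the fixed-sample $\chi^2$-test attains $P^*(s;N)=P_1^*(s)$ for all $s$. Still (\ref{eq:45}) holds with the same constant as in any curved model. Since $P_1^*(s\sqrt{1+x})=P_1^*(s)+xD(s)/2+o(x)$, the optimal gain equals that of
\[
\{2\Lambda_2f_0^{-2/5}+o(1)\}\,\sigma^{4/5}N^{1/5}
\]
additional observations, whatever the value of $s$. For $m=2$ and $\alpha=0.05$ we have $f_0\approx0.1224$, and the coefficient lies between $1.70$ and $2.33$. A variance of order $N$ is thus worth a number of observations of order $N^{3/5}$. A variance of order one is still worth order $N^{1/5}$.

\section{DISCUSSION}

For stopping times with variance of order $N$, the leading correction to the first-order envelope has order $N^{-2/5}$. It depends on the model only through the dimension. Its coefficient is governed by the normal component $n^{(1)}$ of the sample size, which the gauge function does not record. A third-order theory of sequential tests must therefore restrict the fine structure of the stopping rule, and not only its first two moments. Corollary \ref{co:small} and Theorem \ref{th:main} give the critical exponent for such a restriction.

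Our results are asymptotic, and concern a simple hypothesis and the average power at a fixed local distance. We have no closed form for $\Lambda_2$, although (\ref{eq:dp}) gives approximations which increase to it. When $E_u\tau=N$ is required exactly for all $u$, Corollary \ref{co:var} and Theorem \ref{th:two} determine the order of the largest gain but not its constant. The critical case, in which $\sigma$ has order $N^{-1/4}$, also remains open. There the gain is $O(N^{-1})$ by Corollary \ref{co:small}, so that it may interact with the curvature terms.

\section*{APPENDICES}

\subsection*{1\ \ Proof of Theorem \ref{th:smooth}}

We use the following consequence of the strong approximation of Zaitsev (1998).

\medskip\noindent\textbf{Proposition A.1.}
\textit{Let $Y_n$ be the partial sums of independent and identically distributed centered vectors with identity covariance and a finite exponential moment. For each $N\ge2$ they can be realized together with a standard $d$-dimensional Brownian motion $W$ so that
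$E\exp(c\max_{n\le3N}|Y_n-W_n|)\le N^C$, where $c,C>0$ do not depend on $N$.}
\medskip

We add the independent randomization to this space, so that $\rho$ is defined on it. Only pathwise relations between $\rho$ and $W$ will be used. Write $a=a_N$, and let $\rho^*$ be the first time at which $t-a\cdot W_t=N'$. By (\ref{eq:bern}) and its Brownian analogue, both $\rho$ and $\rho^*$ equal $N'+\tO(\sqrt N)$. This gives the first condition in (\ref{eq:reg}).

Outside an event of probability $O(N^{-2})$,
\[
|W_t-W_{t'}|\le(1+|t-t'|^{1/2})\log N\qquad\text{for all }t,t'\le3N .
\]
Since $\rho-\rho^*=a\cdot(W_\rho-W_{\rho^*})+\tO(1)$, it follows that $\rho-\rho^*=\tO(1)$. Hence $Y_\rho=W_{\rho^*}+\tO(1)$, and
\[
R_\rho=(N'/N)^{1/2}|B\tp Z|+\tO(N^{-1/2}),\qquad Z=W_{\rho^*}/\sqrt{\rho^*}.
\]

We claim that the law of $Z$ is within $O(N^{-1/2})$ of the standard normal law in total variation. This is clear if $a=0$. Otherwise the components of $Z$ orthogonal to $a$ are standard normal and independent of $\rho^*$. The component along $a$ is $z(\rho^*)$, where $z(t)=(t-N')/(|a|\sqrt t)$ is increasing. The time $\rho^*$ has the inverse Gaussian density
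\[
\frac{N'}{|a|\sqrt{2\pi t^3}}\exp\{-z(t)^2/2\},\qquad\text{and}\qquad z'(t)=\frac{t+N'}{2|a|t^{3/2}} .
\]
So the density of $z(\rho^*)$ at $z=z(t)$ is the standard normal density multiplied by $2N'/(t+N')$. The claim follows from
\[
\Big|\frac{2N'}{t+N'}-1\Big|=\frac{|a||z|\sqrt t}{t+N'}\le\frac{|a||z|}{2\sqrt{N'}} .
\]
As $f_m(r)$ and $rf_m(r)$ are bounded, we obtain
\[
\sup_r|P_0(R_\rho\le r)-F_m(r)|\le C|N'/N-1|+\tO(N^{-1/2}).
\]
This proves regularity.

If $N'=N+O(\sqrt N)$, the last bound is $\tO(N^{-1/2})$, and so is $\log L_\rho-\log\ell(R_\rho)$ by (\ref{eq:lan}). A critical constant of $\rho$ is then $k=\ell(c_0)+\tO(N^{-1/2})$. The function $\ell(c_0)\wedge\ell(r)$ is bounded and monotone in $r$, and its integral against $f_m$ is $\ell(c_0)\alpha+1-P_1^*(s)$. Hence
\[
E_0[k\wedge L_\rho]=k\alpha+1-P_1^*(s)+\tO(N^{-1/2}),
\]
and Proposition \ref{pr:np} gives the second assertion. \qed

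\subsection*{2\ \ Linearization of the rule (\ref{eq:opt})}

Near $x=0$ the maximum likelihood estimator is a smooth function $\hat u(x)=B\tp x+O(|x|^2)$ of the sample mean. The mean curvature variable $h^{(1)}(x,u)$ of KTT is obtained from $1+m^{-1}g^{ab}\partial_a\partial_bl(x,u)$ by subtracting its projection on the scores. It is affine in $x$ with mean zero, so
\[
h^{(1)}(x,u)=H(u)\cdot(x-E_uX),\qquad B\tp H(0)=0,\qquad \gamma^2=m|H(0)|^2 .
\]
The scores vanish at $\hat u$. With $\bar x_n=Y_n/n$, the left-hand side of (\ref{eq:opt}) is therefore
\[
n\{1-h^{(1)}(\bar x_n,\hat u_n)\}=n\{1-H(0)\cdot\bar x_n+O(|\bar x_n|^2)\}.
\]
For $\bar x_n$ near zero, (\ref{eq:opt}) thus reads
\[
n\ge N\{1+a\cdot\bar x_n+O(|\bar x_n|^2)\}+O(1),\qquad a=B\beta+H(0),
\]
where $\beta=\nabla\log\nu(0)$.

Outside an event of probability $O(N^{-2})$ we have $|\bar x_n|\le n^{-1/2}\log N$ for $\sqrt N\le n\le2N$, and $|X(t)|\le C\log N$ for $t\le2N$. There $\rho/N\to1$ uniformly, so the inequality holds at $\rho$ and fails at $\rho-1$. Since $\bar x_\rho-\bar x_{\rho-1}=\tO(N^{-1})$, we get $\rho=N+(N/\rho)\,a\cdot Y_\rho+\tO(1)$. This gives $N/\rho=1+\tO(N^{-1/2})$, and then
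\[
r:=\rho-N-a\cdot Y_\rho=\tO(1).
\]
Thus $\rho$ is smooth. As $\rho\le2N$, we have $\|r\|_8=O(N)$. H\"older's inequality on the exceptional event then gives $E_0r^2=O(\sqrt N)$. By Wald's identities,
\[
E_0\rho=N+O(N^{1/4}),\qquad \mathrm{Var}_0\rho/N\to|a|^2=|\beta|^2+\gamma^2/m,\qquad \beta_N\to B\tp a=\beta .
\]

\end{document}
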